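# The Optimal Cost of Averaging with a Lazy Reversible Random Walk

Claude

*Autonomous unpublished manuscript*

***Abstract*—A token performs a lazy reversible random walk on a known finite network, starting from stationarity, and reads a number at each node it visits. The numbers have bounded second moment. How many steps does the best estimator need to find their average with small root-mean-square error $\varepsilon$? We answer this for every such walk, up to absolute constant factors in $\varepsilon$ and in the number of steps. The answer is a semidefinite quantity built from the Green's function. The lower bound covers all estimators, and no logarithm separates it from the upper bound. For a vertex-transitive walk with relaxation times $t_1\ge t_2\ge\cdots$, the answer is of order $\max_{j\le\varepsilon^{-2}}(t_1+\cdots+t_j)\log\frac{e}{j\varepsilon^2}$, even for two-valued data.**

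***Index Terms*—Averaging, random walks, minimax lower bounds.**

## I. Introduction

Bodas and Shah [1] observe that a regular vector can be averaged from a number of random samples that does not depend on its length. On a network, they collect the samples with a token that walks for one mixing time between readings. At fixed confidence this takes about $T_{\rm mix}(\varepsilon)/\varepsilon^2$ steps. Averaging every reading lowers the cost to order $t_{\rm rel}/\varepsilon^2$, where $t_{\rm rel}$ is the relaxation time [2].

The token also knows where it has been. It can discount regions that it has oversampled, or extrapolate with negative weights. We determine how much can be gained by any use of this information.

### A. Main result

Split the Green's function of the walk into a part with small operator norm and a part with small diagonal. The first behaves like the noise in independent samples. The second can be removed at an exponential rate by reweighting. Theorem 1 shows that the best such splittings, after a small set of nodes is discarded, determine the optimal number of steps.

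The walk must be lazy, reversible, stationary and known to the estimator. We count steps, without charging for memory or computation, and we use mean-square error.

### B. Related work

Chierichetti and Haddadan [3] prove a lower bound proportional to $T_{\rm mix}\varepsilon^{-2}$ for adaptive crawlers on a specially constructed family of graphs. Our model fixes the walk, and our bound is tight for each walk separately.

The closest framework is that of Chen, Valiant and Valiant [4], who study worst-case bounded data under a known sampling law. They approximate the best estimator that is linear in the data by a semidefinite program over the possible samples. They also ask which structural properties of a sampling law govern the error. We answer that question for reversible walks under a second-moment bound, and for bounded data when the walk is transitive.

Reweighting is known to beat the Monte Carlo rate under smoothness assumptions [5], [6]. We assume no smoothness. For the cover time, a constant-factor characterization through the Green's function is due to Ding, Lee and Peres [7]. We know of no earlier one for averaging.

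The algorithm combines iterated residual correction as in [8], U-statistics [9] and regeneration [10]. The last two also appear in [6]. The lower bound uses Gaussian sign rounding as in [4], the Lyons–Zheng martingale decomposition as in [11], the Bernstein polynomial expansion of Nacu and Peres [12], and Maz'ya's dyadic truncation [13].

### C. Application

Section III-A gives the spectral formula for transitive walks. On the two-dimensional torus with $n\ge\varepsilon^{-2}$ nodes, the optimal cost is of order $n\log^2(1/\varepsilon)$, against $n/\varepsilon^2$ for the sample mean. Section III-B shows that the optimal cost is stable under comparison of Dirichlet forms.

## II. Main result

### A. Problem statement

Let $P$ be an irreducible transition matrix on a finite set $V$. Assume that it is reversible with respect to $\pi$, that $P(v,v)\ge1/2$, and that $\pi(v)\le1/2$ for all $v$. In [1], $\pi$ is uniform.

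Let $X_0,\dots,X_N$ be the stationary walk. An estimator $\hat Y$ knows $P$, sees the pairs $(X_t,x(X_t))$, and may be randomized. Put $x_{\rm ave}=\int x\,d\pi$. Let $N^*(\varepsilon)$ be the least $N$ for which some estimator satisfies
$$\mathbb E(\hat Y-x_{\rm ave})^2\le\varepsilon^2\qquad\text{whenever }\int x^2\,d\pi\le1 .$$
Up to scaling, this is the bounded mean and variance condition [C1] of [1]. That condition bounds the second moment. Conversely, $x=(1+x_+)-(1+x_-)$ is a difference of positive vectors with means in $[1,2]$ and variances at most $1$.

For a map $F$ from $V$ to a Euclidean space, let $\mathcal E(F)=\frac12\mathbb E|F(X_1)-F(X_0)|^2$. For $U\subseteq V$, let $\pi_U=\pi(\cdot\mid U)$, and let $P_U$ be the walk watched only on $U$. It is standard that $P_U$ is reversible for $\pi_U$, with Dirichlet form
$$f\mapsto\min\{\mathcal E(F):F|_U=f\}/\pi(U).\tag{1}$$
Its Green's function $G_U$ equals $(I-P_U)^{-1}$ on functions of mean zero and vanishes on constants. We identify operators with kernels by $Bf(u)=\int B(u,v)f(v)\,d\pi_U(v)$. Define
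$$H_U(\theta)=\min\Big\{H:\ G_U\preceq\theta H\,I+B\ \text{ for some }B\succeq0\text{ with }\max_vB(v,v)\le H\Big\},$$
$$\Lambda(\varepsilon)=\min_{\pi(U)\ge1-\varepsilon^2}\ \sup_{\varepsilon^2\le\theta\le1}H_U(\theta)\log\frac{e\theta}{\varepsilon^2}.$$
The choice $U=V$, $B=0$ gives the classical bound $\Lambda(\varepsilon)\le t_{\rm rel}/\varepsilon^2$.

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, and $\varepsilon$ is smaller than an absolute constant.

### B. Proposed algorithm and its properties

Write $\Lambda=\Lambda(\varepsilon)$ and fix a minimizing set $U$. In this subsection, inner products are in $L^2(\pi_U)$ and $G=G_U$. Put $H(\theta)=\Lambda/\log(e\theta/\varepsilon^2)$. Choose $B_\theta\succeq0$ with diagonal at most $H(\theta)$ and $G\preceq\theta H(\theta)I+B_\theta$. The filter $W_\theta=B_\theta(\theta H(\theta)I+B_\theta)^{-1}$ satisfies
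$$W_\theta\succeq0,\quad W_\theta(v,v)\le1/\theta,\quad W_\theta GW_\theta\preceq B_\theta,\quad (I-W_\theta)G(I-W_\theta)\preceq\theta H(\theta)I.\tag{2}$$

Let $m=\lfloor\log_2\varepsilon^{-2}\rfloor$, $\theta_a=2^a\varepsilon^2$ and $T=16e\Lambda/m$. Put $W_a=W_{\theta_a}$ for $1\le a<m$, and $W_m=0$. Let $\tilde x=x\mathbf 1\{|x|\le1/\varepsilon\}$ and $\mu=\int\tilde x\,d\pi_U$. Then $\|\tilde x\|^2\le2$ and $|\mu-x_{\rm ave}|\le C\varepsilon$.

**Algorithm:** Watch the walk on $U$, and run it in continuous time with a rate-one Poisson clock. Select $m$ blocks of duration $T$ by the rule in Step 3 below. Let $L_a$ be the density, with respect to $\pi_U$, of the normalized occupation measure of block $a$. Set
$$\beta_a=-W_a(L_a-1),\qquad w=\sum_{a=1}^mL_a\,\beta_1\cdots\beta_{a-1},$$
with pointwise products. Output the average $\hat Y$ of $\langle\tilde x,w\rangle$ over all $m!$ orderings of the blocks. $\diamond$

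The weights vanish at unvisited nodes, so $\hat Y$ uses only observed values.

**Theorem 1 (Optimal number of steps):** There are absolute constants $C$ and $\varepsilon_0>0$ such that, for every walk as in Section II-A and every $0<\varepsilon\le\varepsilon_0$,
$$\Lambda(C\varepsilon)/C\ \le\ N^*(\varepsilon)\ \le\ C\,\Lambda(\varepsilon/C).$$

*Proof:* Steps 1–3 prove the upper bound. Steps 4–13 prove the lower bound.

**Step 1:** If the blocks are independent and stationary, then $\mathbb E(\hat Y-\mu)^2\le6\varepsilon^2$.

*Proof:* Put $\zeta_a=(I-W_a)(L_a-1)$. Since $L_a=1-\beta_a+\zeta_a$ and $\beta_m=0$, telescoping gives
$$\langle\tilde x,w\rangle-\mu=\sum_aZ_a,\qquad Z_a=\langle\tilde x\beta_1\cdots\beta_{a-1},\zeta_a\rangle .$$
The covariance of $L_a$ is at most $2G/T$, and $H(\theta_a)\le2\Lambda/a$. By (2), $\mathbb E\beta_a(v)^2\le4\Lambda/(aT)$, and the covariance of $\zeta_a$ has norm at most $3\theta_a\cdot4\Lambda/(aT)$. For $a=m$, the latter uses $\|G\|\le(\theta_m+1)H(\theta_m)$ and $\theta_m>1/2$. Therefore
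$$\mathbb EZ_a^2\le6\theta_a(4\Lambda/T)^a/a!.$$

Each $Z_a$ is multilinear in centered blocks, so terms that involve different sets of blocks are orthogonal. Averaging over orderings thus divides the last bound by $\binom ma$. Since $a!\binom ma\ge(m/e)^a$, the total is at most $\sum_a6\theta_a4^{-a}\le6\varepsilon^2$. ■

We cannot afford to wait a mixing time between blocks. The next step provides a substitute.

**Step 2:** For some $t\le C\Lambda/m$, the kernel of $e^{-2t(I-P_U)}$ is $1+J+R$, where $J\succeq0$, $J\mathbf 1=0$, $|J(u,v)|\le1/25$ and $\|R\|\le3\cdot2^{-1/\varepsilon}$.

*Proof:* Let $H=H(\varepsilon)\le3\Lambda/m$. Let $Q_s$ be $e^{-s(I-P_U)}$ minus the projection onto constants. Then $Q_sQ_{s'}=Q_{s+s'}$, $\|Q_s\|_{\infty\to\infty}\le2$ and $Q_s^2\preceq G/s$. Write $Q_s=A_s+S_s$ with $A_s=W_\varepsilon Q_s$. By (2),
$$\|A_s\|_{2\to\infty}^2\le H/s,\qquad\|S_s\|^2\le\varepsilon H/s.$$

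Take $r=400H$, $s=4\varepsilon H$, $k=\lceil1/\varepsilon\rceil$ and $t=r+ks$. Then
$$Q_t=\Big[Q_{ks}A_r+\sum_{i=0}^{k-1}Q_{(k-1-i)s}A_sS_s^iS_r\Big]+Q_0S_s^kS_r .$$
Call the bracket $A$. Its range consists of functions of mean zero, and $\|A\|_{2\to\infty}\le2(\frac1{20}+\frac1{40}\sum_i2^{-i})\le\frac15$. The last term has norm at most $2^{-1/\varepsilon}$. Expand $Q_{2t}=Q_tQ_t^*$ and take $J=AA^*$. ■

**Step 3:** $N^*(C\varepsilon)\le C\Lambda$.

*Proof:* Alternate $20m$ gaps of duration $2t$ with $20m$ blocks. After a gap from $u$ to $v$, mark the next block with probability $p(u,v)=1/(2+2J(u,v))$. Select the first $m$ marked blocks, and output $0$ if there are fewer.

First consider the ideal process whose gaps have kernel $1+J$. A marked gap then has constant kernel $1/2$. The marks are therefore fair coin tosses, and given the marks, the marked blocks are independent and stationary. Fewer than $m$ marks occur with probability at most $e^{-8m}$. By Step 1, the mean-square error is at most $C\varepsilon^2$.

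Now compare with the true process. Entrywise multiplication by $J$ has norm at most $1/25$ on operators, because $J\succeq0$ has diagonal at most $1/25$. By a geometric series, entrywise multiplication by $p$ has norm at most $1$. So the marked and unmarked gap operators are each within $6\cdot2^{-1/\varepsilon}$ of their ideal versions.

Fix a pattern of marks, and for each $i$ a function $f_i$ of block $i$ with $|f_i|\le1$. The expectation of $\mathbf 1_{\rm pattern}\prod_if_i$ has the form $\langle\mathbf 1,O_1\cdots O_{40m}\mathbf 1\rangle$, where the $O_i$ are contractions. Its values in the two processes differ by at most $120m2^{-1/\varepsilon}$.

Grothendieck's inequality [14] says that a Gram kernel of vectors of length at most $1$ is twice a convex combination of kernels $s(u)s'(v)$ with $s,s'$ valued in $\{\pm1\}$. Apply it to each $\theta_aW_a$. For a fixed pattern, $\hat Y-\mu$ becomes a linear combination of products $\prod f_i$, with total absolute coefficient at most $2+(m/\varepsilon)(4/\varepsilon^2)^m$. Square this and sum over the $2^{20m}$ patterns. The two mean-square errors differ by at most $e^{C\log^2(1/\varepsilon)}2^{-1/\varepsilon}\le\varepsilon^2$.

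It remains to count steps. Since $|U|\ge2$, we have $1/2\le\|G\|\le2H(1)$, so $\Lambda\ge\frac14\log(e/\varepsilon^2)$. The total duration is at most $C\Lambda$. Hence the clock rings at most $C\Lambda$ times, except with probability $\varepsilon^2$. By Markov's inequality, $X_0$ and at least half of the first $N$ positions lie in $U$, except with probability $3\varepsilon^2$. On these exceptional events, output $0$. ■

### C. The lower bound

We find two obstacles to estimation: a set that the walk may miss (Step 5), and a slowly varying unit vector field that points in many directions (Step 8). We then show that, if neither is present, the Green's function splits as required.

Let $N=N^*(\varepsilon)$, $\eta=2\varepsilon^2$, $\mathcal D=N\mathcal E$ and $\mathcal R=\{X_0,\dots,X_N\}$. For a kernel $K\succeq0$ on $V$ and a signed measure $w$, write $\|w\|_K^2=\sum_{u,v}w(u)w(v)K(u,v)$. Define
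$$\rho(K)=\mathbb E\min\{\|w-\pi\|_K^2:\ w\text{ supported on }\mathcal R\}.$$

**Step 4:** If $\int K(v,v)\,d\pi=1$, then $\rho(K)\le\eta$.

*Proof:* Let $g$ be centered Gaussian with covariance $K$, and put $x(v)=\sqrt{K(v,v)}\operatorname{sign}g(v)$. Then $\int x^2d\pi=1$. Condition on the path. The variable $Z=g_{\rm ave}-\mathbb E[g_{\rm ave}\mid g|_{\mathcal R}]$ has variance $\min_w\|w-\pi\|_K^2$ and is independent of $\hat Y$.

Let $\alpha$ be the mean absolute value of a standard Gaussian, so $\alpha^2>1/2$. Gaussian regression gives $\mathbb E[x(v)Z]=\alpha\mathbb E[g(v)Z]$. Hence $\mathbb E[(x_{\rm ave}-\hat Y)Z]=\alpha\mathbb EZ^2$. Apply Cauchy–Schwarz and average over the path. ■

**Step 5:** Let $h(A)=\mathbb P(\mathcal R\cap A\ne\emptyset)$. Then $\pi(A)(1-h(A))\le\eta$. If $\varphi\ge1$ on $A$ and $\pi(\varphi\le1/2)\ge1/2$, then
$$\pi(A)\le2\eta\,e^{16\mathcal D(\varphi)}.\tag{3}$$

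*Proof:* For the first claim, use $K(u,v)=\mathbf 1_A(u)\mathbf 1_A(v)/\pi(A)$ in Step 4. For the second, let $\psi$ be $2-2\varphi$ clipped to $[0,1]$. It vanishes on $A$, and $\|\psi\|^2\ge1/2$ in $L^2(\pi)$. By laziness, the restriction $Q$ of $P$ to $V\setminus A$ is positive semidefinite, and $\mathcal E(\psi)/\|\psi\|^2\le\min(1/2,8\mathcal E(\varphi))$. Jensen's inequality gives
$$1-h(A)\ge\langle\psi,Q^N\psi\rangle\ge\|\psi\|^2\big(1-\mathcal E(\psi)/\|\psi\|^2\big)^N\ge\tfrac12e^{-16\mathcal D(\varphi)}.\quad■$$

Some set has measure in $[1/4,3/4]$, so the first claim also shows that $N\ge1$.

For a finite set $Z$ of vectors, let $n(Z,s)$ be the least size of a subset that comes within distance $s$ of every point of $Z$.

**Step 6:** For every $F$ and $s>0$,
$$\mathbb E\,n(F(\mathcal R),s)\le2+C\mathcal D(F)/s^2,\qquad\mathbb P\big(\max_t|F(X_t)-F(X_0)|\ge s\big)\le C\mathcal D(F)/s^2.$$

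*Proof:* Write
$$F(X_{t+1})-F(X_{t-1})=[F(X_{t+1})-PF(X_t)]-[F(X_{t-1})-PF(X_t)].$$
Along either parity of $t$, the first brackets are martingale differences, and so are the second in reversed time. Each has second moment at most $2\mathcal E(F)$.

Cut each of the four martingales whenever it has moved by $s/8$ since its previous cut. By orthogonality of increments, the expected number of cuts is at most $C\mathcal D(F)/s^2$. Between cuts, the values $F(X_t)$ of a given parity have diameter at most $s/2$. This proves the first claim. If there are no cuts and $|F(X_1)-F(X_0)|<s/2$, the maximum is less than $s$. This proves the second. ■

The next step is deterministic. It handles negative weights without losing a logarithm. In Steps 7 and 8, $q$ ranges over $1,2,4,\dots$.

**Step 7:** There is an absolute $\gamma>0$ such that, for every finite set $Z$ of unit vectors and every $w:Z\to\mathbb R$,
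$$\Big(\sum_zw(z)\Big)^2\le C\sup_q\ q^{-3/2}\,n\big(Z,\sqrt{\gamma/q}\big)\sum_{z,z'}w(z)w(z')\langle z,z'\rangle^{2q}.$$

*Proof:* Take $1/\gamma$ to be a large power of two. Let $\Sigma_q=\sum_zw(z)(zz^{\mathsf T})^{\otimes q}$. The double sum is its squared Frobenius norm $\|\Sigma_q\|_F^2$. Let $d_q$ be its trace norm, and put $d=\sup_qq^{-3/4}d_q$. Then $|\sum w|\le d\le\sum|w|$.

Fix $q$ and choose $0\preceq O\preceq I$ with $|\operatorname{tr}O\Sigma_q|\ge d_q/2$. Take a net of size $n_q=n(Z,\sqrt{\gamma/q})$, and let $\Pi$ project onto the span of its $q$-th tensor powers. Put $O'=(I-\Pi)O(I-\Pi)$. Then $\|O-O'\|_F\le2\sqrt{n_q}$. If $z'$ is the net point nearest to $z$, then
$$p(z):=\langle z^{\otimes q},O'z^{\otimes q}\rangle\le1-\langle z,z'\rangle^{2q}\le q|z-z'|^2\le\gamma .$$
Also,
$$d_q/2\le2\sqrt{n_q}\,\|\Sigma_q\|_F+\Big|\sum_zw(z)p(z)\Big|.\tag{4}$$

Let $\mathbb E_p$ denote expectation over independent Bernoulli$(p)$ bits. Put $O_1=O'$ and $O_0=I-O'$. For a function $g$ of $k$ bits, the operator $\sum_\omega g(\omega)O_{\omega_1}\otimes\cdots\otimes O_{\omega_k}$ has norm at most $\max|g|$. Its quadratic form at $z^{\otimes qk}$ is $\mathbb E_{p(z)}g$. Therefore
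$$\Big|\sum_zw(z)\,\mathbb E_{p(z)}g\Big|\le d_{qk}\max|g|.\tag{5}$$

Let $f(p)=p$ on $[0,\gamma]$, let $f'$ decrease linearly to $0$ on $[\gamma,2\gamma]$, and let $f$ be constant afterwards. Then $0\le f\le2\gamma$, and for $a\ge0$, $b>0$,
$$|f(a)-f(b)-f'(b)(a-b)|\le2(a-b)^2/b.$$
For $b\le4\gamma$ this is Taylor's bound. For $b>4\gamma$ the left side is at most $b/2$, and it vanishes unless $a<b/2$.

Let $b_k$ be the mean of the first $k$ bits. Given $b_{2k}=b$, the variable $b_k$ has mean $b$ and variance $b(1-b)/(2k-1)\le b/k$, and its law does not depend on $p$. So $g_k=f(b_{2k})-\mathbb E[f(b_k)\mid b_{2k}]$ is a function of $2k$ bits with $|g_k|\le2/k$. For $p\le\gamma$, telescoping gives
$$p=\mathbb E_pf(b_{1/\gamma})+\sum_{k=1/\gamma,\,2/\gamma,\,4/\gamma,\dots}\mathbb E_pg_k .$$
By (5), the last term of (4) is at most $2\gamma d_{q/\gamma}+\sum_k(2/k)d_{2kq}\le C\gamma^{1/4}q^{3/4}d$. Choose $\gamma$ so that $C\gamma^{1/4}\le1/4$. Then (4) gives $d\le8\sup_qq^{-3/4}\sqrt{n_q}\|\Sigma_q\|_F$. ■

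For a unit vector field $\Phi$ on $V$ and a nonempty set $S$, put
$$\operatorname{cor}_S(\Phi)=\iint\langle\Phi(u),\Phi(v)\rangle^2\,d\pi_S(u)\,d\pi_S(v).$$

**Step 8:** If $r\ge1+\mathcal D(\Phi)$ and $\operatorname{cor}_S(\Phi)\le c/r$, then $\eta\ge c\,\pi(S)/r$.

*Proof:* Let $K_0(u,v)$ be the multiple of $\sum_qq^{-1/4}\langle\Phi(u),\Phi(v)\rangle^{2q}$ with unit diagonal. Then $\|\pi_S\|_{K_0}^2\le\operatorname{cor}_S(\Phi)$. By Step 6, $\sum_qq^{-5/4}n(\Phi(\mathcal R),\sqrt{\gamma/q})$ has mean at most $Cr$. By Step 7, with probability at least $1/2$, every signed measure $w$ on $\mathcal R$ therefore satisfies
$$w(V)^2\le Cr\|w\|_{K_0}^2 .$$

Apply Step 4 to $K(u,v)=\mathbf 1_S(u)\mathbf 1_S(v)(1+K_0(u,v))/(2\pi(S))$. With $w'=w|_S/\pi(S)$,
$$\|w-\pi\|_K^2=\tfrac12\pi(S)\big[(w'(V)-1)^2+\|w'-\pi_S\|_{K_0}^2\big].$$
On the event above, either $w'(V)\le1/2$ or $\|w'\|_{K_0}^2\ge1/(4Cr)$. If the constant in the hypothesis is small enough, the bracket is at least $c/r$ in both cases. ■

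**Step 9:** There is a set $U$ with $\pi(U)\ge1-2\eta$ and the following property. Write $\|F\|_U^2=\int_U|F|^2d\pi$. If $A\subseteq U$ and $\varphi\ge1$ on $A$, then
$$\|\varphi\|_U^2+\mathcal D(\varphi)\ge c\min(1,\pi(A)/\eta).\tag{6}$$

*Proof:* Let $D$ maximize $\pi(D)/(8\eta)-h(D)$ subject to $h(D)\le1/2$, and put $U=V\setminus D$. Step 5 gives $\pi(D)\le2\eta$. Comparison with the empty set then gives $h(D)\le1/4$. By maximality,
$$h(A\cup D)-h(D)\ge\min\big(1/4,\ \pi(A)/(8\eta)\big).$$
The left side is at most the probability that the walk starts in $U$ and visits $A$. In that event, either $\varphi(X_0)\ge1/2$ or $\varphi$ moves by $1/2$ along the path. Markov's inequality and Step 6 bound the probability by $4\|\varphi\|_U^2+C\mathcal D(\varphi)$. ■

Fix this $U$. For $0<\sigma\le1$, let $\mathcal D_\sigma(F)=\mathcal D(F)+\|F\|_U^2/\sigma$. This form is positive definite.

Fix a Lipschitz function $\chi$ with values in $[0,1]$, equal to $1$ on $[1/2,1]$ and supported in $[1/4,2]$. The *levels* of $F$ are
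$$A_l=\{u\in U:2^{l-1}<|F(u)|\le2^l\},\qquad F_l=2^{-l}\chi(2^{-l}|F|)F,\qquad l\in\mathbb Z .$$
The maps $z\mapsto\chi(2^{-l}|z|)z$ are uniformly Lipschitz, and at most four are nonzero at any point. Hence
$$\sum_l4^l\mathcal D_\sigma(F_l)\le C\mathcal D_\sigma(F),\qquad\|F\|_U^2\le\sum_l4^l\pi(A_l)\le4\|F\|_U^2.\tag{7}$$

**Step 10:** Let $\sigma_0=C_0/\log(1/\eta)$, with $C_0$ a large absolute constant. If $z$ is a coordinatewise $\pi$-median of $F$, then $\|F-z\|_U^2\le\sigma_0\mathcal D(F)$.

*Proof:* Treating positive and negative parts of coordinates separately, it suffices to consider $f\ge0$ with $\pi(f=0)\ge1/2$. Suppose $\|f\|_U^2>\sigma_0\mathcal D(f)$. By (7), some level has $a=\pi(A_l)>0$ and $\mathcal D_{\sigma_0}(2f_l)\le Ca/\sigma_0$, where $C$ does not depend on $C_0$.

Since $\sigma_0/\eta$ is large, (6) forces $a\ge c\sigma_0$. On the other hand, (3) gives $a\le2\eta e^{16C/\sigma_0}\le2\sqrt\eta$ once $C_0\ge32C$. These bounds conflict for small $\eta$. ■

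An *ellipsoid* is the image of a Euclidean unit ball under a linear map $W$. Its *size* is $\|W\|_F$. Consider ellipsoids with maps $W_i$ and sizes $s_i$. Their union lies in an ellipsoid of size $(\sum s_i^2)^{1/2}$, obtained by concatenating the $W_i$. Their Minkowski sum lies in one of size $s=\sum s_i$, obtained by concatenating the $\sqrt{s/s_i}\,W_i$.

**Step 11:** Let $M$ be at least a large absolute constant $M_*$, and suppose that
$$M^{100}\eta\le\sigma\le1/(64\log M).\tag{8}$$
Let $A\subseteq U$ be nonempty, and put $j=\pi(A)/\sigma$. Suppose $1/2<|F|\le1$ on $A$ and $\mathcal D_\sigma(F)\le Mj$. Then some ellipsoid $\Omega$ of squared size at most $C\mathcal D_\sigma(F)/\log M$ satisfies
$$\int_A\operatorname{dist}(F,\Omega)^2\,d\pi\le4\pi(A)/M.$$

*Proof:* Apply (6) to $2|F|$. Since $\pi(A)/\eta\ge M^{100}j$, this gives $j\ge M^{-2}$.

Call $S\subseteq A$ *large* if $\pi(S)\ge\pi(A)/M$. For large $S$ and $p\in\{3,9\}$, Step 8 with $r=2M^pj$, together with (8), shows that
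$$\mathcal D(\Phi)\le M^pj\quad\Longrightarrow\quad\operatorname{cor}_S(\Phi)>M^{-p-1}/j.\tag{9}$$
For a field $Y$, let $[Y]$ be the unit vector in the direction $(Y,(1-|Y|)_+)$. This map is $2$-Lipschitz, so $\mathcal D([Y])\le4\mathcal D(Y)$. If $|Y|\ge1$ on $S$, then $\operatorname{cor}_S([Y])\le\|\int YY^{\mathsf T}d\pi_S\|$.

The matrix $\int FF^{\mathsf T}d\pi_A$ has trace at most $1$. Split $F=F^++F^0+F^-$ along its eigenspaces, using the eigenvalues above $M/j$, in $(M^{-7}/j,\,M/j]$, and at most $M^{-7}/j$, respectively.

*The top part.* On $A$, the field $F^+$ lies in a unit ball of dimension at most $j/M$. This ball has squared size at most $4\mathcal D_\sigma(F)/M$, because $\mathcal D_\sigma(F)\ge j/4$.

*The bottom part.* The set $S^-=\{u\in A:|F^-(u)|^2>1/M\}$ is not large. Otherwise $\Phi=[\sqrt MF^-]$ would have $\mathcal D(\Phi)\le M^3j$ and $\operatorname{cor}_{S^-}(\Phi)\le M^{-5}/j$, contrary to (9).

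*The middle part.* Let $y=(y_1,\dots,y_k)$ be a $\mathcal D_\sigma$-orthonormal basis for the span of the coordinate functions of $F^0$. Then $k\le M^7j$, and $F^0=Wy$ with $\|W\|_F^2\le\mathcal D_\sigma(F)$. We claim that
$$S=\{u\in A:\ |F^0(u)|^2>1/M,\ |y(u)|^2>1/\log M\}$$
is not large.

Suppose that it is. Put $\Phi=[\sqrt MF^0]$, $\Gamma=[\sqrt{\log M}\,y]$ and $q=\lceil M\rceil$. Then $\operatorname{cor}_S(\Phi)\le M^3/j$. Energy is subadditive under tensor products of unit fields, since $1-ab\le(1-a)+(1-b)$ for $a,b\le1$. Thus
$$\mathcal D(\Phi\otimes\Gamma^{\otimes q})\le M^3j+4qk\log M\le M^9j.$$
By (9), $\operatorname{cor}_S(\Phi\otimes\Gamma^{\otimes q})>M^{-10}/j$. Pairs with $|\langle\Gamma(u),\Gamma(v)\rangle|\le1/2$ contribute at most $4^{-M}M^3/j$ to this integral. The remaining pairs therefore have $\pi_S\otimes\pi_S$-measure at least $M^{-10}/(2j)$.

Fixing a suitable $u$ and sign, we obtain a unit vector $\xi=\pm y(u)/|y(u)|$ and a set $A'\subseteq S$ with
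$$\pi(A')\ge\sigma M^{-11}/4,\qquad\varphi:=2\sqrt{\log M}\,\langle\xi,y\rangle\ge1\ \text{ on }A'.$$
Orthonormality gives $\mathcal D_\sigma(\varphi)=4\log M$. By (8), $\|\varphi\|_U^2\le1/16$, so $\pi(\varphi\le1/2)\ge1/2$. Now (3) gives $\pi(A')\le2\eta M^{64}$, which contradicts (8). This proves the claim.

Let $\Omega$ contain the Minkowski sum of the top ball and the ellipsoid with map $W/\sqrt{\log M}$. On $A\setminus(S\cup S^-)$, the squared distance from $F$ to $\Omega$ is at most $2/M$. On $S\cup S^-$, which has measure at most $2\pi(A)/M$, it is at most $1$. ■

**Step 12:** Let $C_1\eta\le\theta\le1$, with $C_1$ a large absolute constant, and put $\ell=\log(\theta/\eta)$. Every $F$ can be written on $U$ as $F=z+Wb+Z$, where $z$ is constant and
$$|b|\le1,\qquad\|W\|_F^2\le C\mathcal D(F)/\ell,\qquad\|Z\|_U^2\le\theta\mathcal D(F)/\ell .$$

*Proof:* First, for $M$ and $\sigma$ as in Step 11, every $F$ has an ellipsoid $\Omega$ with
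$$\operatorname{size}(\Omega)^2\le C\mathcal D_\sigma(F)/\log M,\qquad\|\operatorname{dist}(F,\Omega)\|_U^2\le C\sigma\mathcal D_\sigma(F)/M.\tag{10}$$
To see this, apply Step 11 to each nonempty level with $\mathcal D_\sigma(F_l)\le M\pi(A_l)/\sigma$. Scale its ellipsoid by $2^l$, and enclose the union in one ellipsoid. Each other level contributes at most $4^l\pi(A_l)\le4^l\sigma\mathcal D_\sigma(F_l)/M$ to the squared distance. Summing with (7) gives (10).

Now normalize $\mathcal D(F)=1$, and put $p=\max(100,64C_0)$. Starting from $\sigma_0$, define
$$\ell_i=\log(\sigma_i/\eta),\qquad M_i=e^{\ell_i/p},\qquad\sigma_{i+1}=\sigma_i/\sqrt{M_i}.$$
Then $\ell_{i+1}=(1-\frac1{2p})\ell_i$, and each pair $(M_i,\sigma_i)$ satisfies (8).

We construct fields $Z_i$ with $\mathcal D(Z_i)\le1$ and $\|Z_i\|_U^2\le\sigma_i$. Step 10 supplies $Z_0=F-z$. While $M_i\ge M_*$, apply (10) to $Z_i$, noting that $\mathcal D_{\sigma_i}(Z_i)\le2$. This gives an ellipsoid $\Omega_i$ of size at most $C/\sqrt{\ell_i}$. Let $Z_{i+1}$ be $Z_i$ minus its nearest point in $\Omega_i$. The identity minus the projection onto a convex set is $1$-Lipschitz, so $\mathcal D(Z_{i+1})\le1$. Also $\|Z_{i+1}\|_U^2\le C\sigma_i/M_i\le\sigma_{i+1}$ when $M_*$ is large.

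Stop at the first $i$ with $\sigma_i\le\theta/\ell$, and take $Z=Z_i$. Every earlier index $i'$ has $\ell_{i'}\ge\ell/2$, so $M_{i'}\ge M_*$ if $C_1$ is large. The field $F-z-Z$ takes values in $\Omega_0+\cdots+\Omega_{i-1}$. The sizes are bounded by a geometric series with sum at most $C/\sqrt\ell$. ■

**Step 13:** $H_U(\theta)\le CN/\log(\theta/\eta)$ for $C_1\eta\le\theta\le1$.

*Proof:* Let $K(u,v)=\langle g(u),g(v)\rangle$ be any positive semidefinite kernel on $U$, and put $\tau=\operatorname{tr}(KG_U)$. Let $F$ be the extension of $G_Ug$ of least energy. By (1), $\mathcal D(F)\le N\tau$.

Apply Step 12 and subtract $\pi_U$-means, so that $F=W(b-\bar b)+(Z-\bar Z)$ on $U$. Let $B_0$ be the Gram kernel of $b-\bar b$. Its diagonal is at most $4$. By Cauchy–Schwarz,
$$\tau=\int\langle g,F\rangle\,d\pi_U\le\sqrt{CN\tau/\ell}\,\Big(\sqrt{\operatorname{tr}(KB_0)}+\sqrt{\theta\operatorname{tr}K}\Big).$$

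So for a suitable $H=CN/\ell$, every $K\succeq0$ admits $B\succeq0$ with diagonal at most $H$ and $\operatorname{tr}K(G_U-\theta HI-B)\le0$. These $B$, and the $K$ of trace one, form compact convex sets. By the minimax theorem, one $B$ works for all $K$. Hence $G_U\preceq\theta HI+B$. ■

We may take $C_1\ge e$. Steps 9 and 13 then give $\Lambda(\sqrt{C_1\eta})\le CN$. Since $\Lambda$ is nonincreasing, Theorem 1 follows. ■

## III. Applications

### A. Transitive networks

Call $P$ *transitive* if the permutations of $V$ that preserve it act transitively. Let $n=|V|$, and let $1>\lambda_1\ge\cdots\ge\lambda_{n-1}$ be the nontrivial eigenvalues of $P$. Put $t_i=1/(1-\lambda_i)$, with $t_i=0$ for $i\ge n$, and put $\kappa_j=t_1+\cdots+t_j$.

**Corollary 2:** For a transitive walk as in Section II-A and $\varepsilon$ below an absolute constant,
$$N^*(\varepsilon)\asymp\max_{1\le j\le\varepsilon^{-2}}\kappa_j\log\frac e{j\varepsilon^2},$$
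with absolute implied constants. The same holds if the data are restricted to the values $\pm1$.

*Proof:* The positive part $B=(G_V-t_jI)_+$ is invariant, so its diagonal equals its trace, which is at most $\kappa_j$. Also $t_j\le\kappa_j/j$. Hence $H_V(\theta)\le\kappa_{\lceil1/\theta\rceil}\le2\kappa_{\lfloor1/\theta\rfloor}$.

Conversely, let $\pi(U)\ge3/4$. The $j$ largest eigenvalues of $G_U$ have sum at most $2H_U(1/j)$. By (1), they are $\pi(U)$ times those of the form $\operatorname{Var}_{\pi_U}$ relative to $\mathcal E$. A random translate of $U$ contains any two given nodes with probability at least $1/2$. So the average of this form over translates is at least $\operatorname{Var}_\pi/2$. The sum of the $j$ largest eigenvalues is convex and invariant, which gives $H_U(1/j)\ge\kappa_j/6$.

Thus $\Lambda(\varepsilon)$ is comparable to the stated maximum. Because $\kappa_{2j}\le2\kappa_j$, that maximum changes by a bounded factor when $\varepsilon$ is halved. Now apply Theorem 1.

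Finally, $\rho$ is concave and invariant. Averaging $K$ over the symmetries does not decrease $\rho(K)$, and it makes the diagonal equal to $1$. Step 4, the only place where the lower bound uses the estimator, then needs only $\pm1$ data. ■

On transitive networks, the higher-moment conditions of [1] therefore do not reduce the order of the cost.

For the lazy walk on a $d$-dimensional torus with equal sides and $n$ nodes, $t_i\asymp(n/i)^{2/d}$. For small $\varepsilon\ge n^{-1/2}$ we obtain the following orders, with constants depending on $d$.

| Network | Sample mean | Best estimator |
|---|---|---|
| Ring | $n^2\varepsilon^{-2}$ | $n^2\log(1/\varepsilon)$ |
| Torus, $d=2$ | $n\,\varepsilon^{-2}$ | $n\log^2(1/\varepsilon)$ |
| Torus, $d\ge3$ | $n^{2/d}\varepsilon^{-2}$ | $n^{2/d}\varepsilon^{-2+4/d}$ |

On the hypercube $\{0,1\}^d$, we have $t_1=\cdots=t_d=d$. For $\varepsilon^{-2}\le d$, Corollary 2 gives $N^*(\varepsilon)\asymp d/\varepsilon^2$. No estimator improves on the order of the sample mean there.

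Missed sets cannot explain this last bound. The logarithmic Sobolev inequality for the cube [15] gives $\mathcal E(\psi)\ge c\,a\log(e/a)\|\psi\|^2/d$ whenever $\psi$ vanishes on a set $A$ of measure $a$. So $1-h(A)\le e^{-cNa\log(e/a)/d}$. Every set therefore has $\pi(A)(1-h(A))\le\varepsilon^2$ after only $Cd/(\varepsilon^2\log(1/\varepsilon))$ steps. Step 8 supplies the missing logarithm.

### B. Changing the edge weights

**Corollary 3:** Let $P$ and $P'$ be walks as in Section II-A with the same $\pi$, and suppose $\mathcal E_{P'}\ge\mathcal E_P/b$. Then, for $\varepsilon$ below an absolute constant,
$$N^*_{P'}(C\varepsilon)\le Cb\,N^*_P(\varepsilon).$$

*Proof:* By (1), $G'_U\preceq bG_U$ for every $U$. Hence $\Lambda_{P'}\le b\Lambda_P$. Apply Theorem 1 to both walks. ■

So, with $\pi$ fixed, adding links or changing their weights by bounded factors costs at most constant factors in steps and accuracy. Mixing times are less stable: Ding and Peres [16] show that bounded changes of edge weights can alter them by a factor of order $\log n/\log\log n$.

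## IV. Conclusion

For every known lazy reversible walk started from stationarity, $\Lambda$ gives the number of steps needed to average data with bounded second moment, up to absolute constants in steps and accuracy. This fixes how far the token method of [1] can be improved, in mean square, by better use of the same walk.

The theorem does not cover the non-reversible walks also considered in [1]. It does not give the optimal dependence on a separate confidence parameter, or the effect of higher moments on non-transitive networks.
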